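\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\gmax}{\bar{\gamma}}
\newcommand{\gmin}{\underline{\gamma}}
\newcommand{\tmax}{\bar{\tau}}
\newcommand{\tmin}{\underline{\tau}}

\begin{document}

\title{A Short Proof of Linear Convergence for Fully Asynchronous Optimization in Directed Networks}
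\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asynchronous push-pull gradient algorithm (APPG) of Zhang and You minimizes a sum of smooth functions over a directed network whose nodes update at their own pace and whose messages are delayed. Their main theorem states that it converges linearly when the sum satisfies the Polyak-\L ojasiewicz condition. We give a short and self-contained proof. Instead of following a weighted average of the iterates on an augmented network, we follow the \emph{worst} objective value among the messages that have been sent but not yet used. Averaging can raise this value only by a term quadratic in the disagreement among the messages, even without convexity. Adding a multiple of the squared disagreement therefore gives a Lyapunov function that decays geometrically. The proof needs no virtual nodes, no absolute probability sequence and no small-gain argument. It covers the whole range of rates in the original theorem, and the admissible stepsizes may differ across nodes by any factor.
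\end{abstract}

\begin{IEEEkeywords}
Asynchronous algorithms, gradient tracking, directed networks, Lyapunov function, Polyak-\L ojasiewicz condition
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}

In many learning and control problems the data are held by $n$ nodes of a network, which must cooperate to solve
\begin{equation}\label{problem}
\minimize_{\vx\in\bR^m}\ f(\vx):=\sum_{i=1}^n f_i(\vx),
\end{equation}
while node $i$ has access to $f_i$ alone. When the links are one-way and the nodes run at different speeds, it is desirable that no node ever waits for another.

Zhang and You \cite{zhang2019} designed the asynchronous push-pull gradient algorithm (APPG) for this situation. Their Theorem~1 states that, with small constant stepsizes, all nodes converge linearly to a common minimizer if each $f_i$ is smooth and $f$ satisfies the Polyak-\L ojasiewicz (PL) condition. The proof is long. It adds two families of virtual nodes, invokes the ergodicity of the resulting matrix products, and forms a weighted average of the iterates from an absolute probability sequence. It then bounds four exponentially weighted error sequences in terms of each other and closes the loop with a spectral radius.

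This paper proves the theorem from two observations.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The \emph{pending messages}, those sent but not yet used, already form a complete state of APPG. After a standard rescaling, both parts of a message evolve by perturbed averaging. One elementary bound on diameters then controls both the consensus error and the tracking error.
\item No average of the iterates is needed. The largest value of $f$ over the pending messages obeys a descent inequality of its own.
\end{enumerate}
The only outside result we use is the quadratic bound \eqref{smooth} for functions with Lipschitz gradient.

Section~\ref{sec_related} discusses earlier analyses and the ideas we borrow. Section~\ref{sec_appg} recalls APPG, and Section~\ref{sec_main} states the theorem. Section~\ref{sec_messages} describes the pending messages, Section~\ref{sec_proof} proves the theorem, and Section~\ref{sec_conclusion} concludes.

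\section{Related Work}\label{sec_related}

Linear convergence of gradient tracking on time-varying graphs was obtained by a small-gain argument in \cite{nedic2017}. The synchronous ancestor of APPG is the push-pull/$\mathcal{AB}$ method \cite{pu2021,xin2018}. On time-varying digraphs and for strongly convex objectives, it was analyzed through multi-step contractions in \cite{saadatniaki2018} and through time-varying weighted norms in \cite{nedic2022}. Both analyses measure progress at an average of the iterates weighted by an absolute probability sequence. More recently, \cite{wang2026} treats stochastic push-pull on periodic digraphs using periodic Perron vectors, and \cite{alghunaim2026} gives a one-step Lyapunov analysis for convex problems with doubly stochastic weights.

For fully asynchronous methods, the closest work is \cite{zhang2019} and its journal version \cite{sha2023}, which also uses two augmented networks. ASY-SONATA \cite{tian2018} and R-FAST \cite{zhu2023} are related algorithms with geometric rates under strong convexity, and \cite{carnevale2023} studies an ADMM-based tracker by singular perturbations. Nearest to our argument in outline is the analysis of ASY-DSCA by Tian, Sun and Scutari \cite{tian2019}. It combines the objective with consensus and tracking errors in a Lyapunov function, and yields a linear rate for convex problems with an error bound. That function involves weight vectors which vary with the asynchronous trajectory. Ours is built from a maximum and two diameters.

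Several of our tools are classical. The contraction of the diameter under averaging comes from the theory of Markov chains; see \cite{tsitsiklis1986} for asynchronous averaging. Our auxiliary weights are those of push-sum \cite{kempe2003}. Dividing by them turns a column-stochastic update into an average \cite[Lemma~4]{nedic2016}, a device also used in \cite{nedic2017,saadatniaki2018,zhang2019}. Convex hulls and maxima over agents are familiar Lyapunov functions in consensus and synchronization \cite{moreau2005,thunberg2013,shi2014}. Passing from a descent inequality to a linear rate is the usual PL argument \cite{polyak1963,karimi2016}. Our contribution is the descent inequality for the worst pending message of a nonconvex problem (Lemma~\ref{lem_descent}), which we have not seen elsewhere, and the proof that it allows.

\textbf{Notation}:
\begin{itemize}[leftmargin=*]
\item $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product.
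\item $\diam$ is the Euclidean diameter of a set. A set and its convex hull have the same diameter.
\item $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ are the floor and the ceiling.
\item Constants hidden in $\cO(\cdot)$ may depend on the run of the algorithm, but not on the index that tends to infinity.
\end{itemize}

\section{The APPG}\label{sec_appg}

\subsection{Problem formulation}

The network is a digraph $\cG$ on the nodes $1,\dots,n$, where $n\ge2$. Each node counts as one of its own out-neighbors, and $o_i\le n$ is the number of out-neighbors of node $i$. The assumptions in this paper are those of \cite{zhang2019}.

\begin{assum}\label{as_problem}
\begin{enumerate}[label=(\alph*)]
\item $\cG$ is strongly connected. We write $d$ for its diameter.
\item Every $\nabla f_i$ is Lipschitz with constant $\beta>0$.
\item $f$ attains its minimum $f^\star$, and for some $\alpha>0$,
\begin{equation}\label{pl}
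\|\nabla f(\vx)\|^2\ge2\alpha(f(\vx)-f^\star),\quad \vx\in\bR^m.
\end{equation}
\end{enumerate}
\end{assum}

By (b), $\nabla f$ is $n\beta$-Lipschitz. Integrating it along a segment gives, for all $\vx,\vp\in\bR^m$,
\begin{equation}\label{smooth}
|f(\vx)-f(\vp)-\langle\nabla f(\vp),\vx-\vp\rangle|\le\frac{n\beta}{2}\|\vx-\vp\|^2.
\end{equation}

\subsection{The algorithm}

Algorithm~\ref{alg} restates APPG without its stopping rule. A \emph{message} $e$ has one sender and one receiver, and carries a pair $(\widetilde\vx_e,\widetilde\vy_e)$. On arrival it waits in the receiver's buffer, and the receiver's next update \emph{consumes} it. The \emph{self-message} that a node sends to itself enters its buffer at once. As in \cite{zhang2019}, each update is assigned a single time and uses only messages sent before that time. Different nodes may update simultaneously, and messages may overtake each other.

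\begin{algorithm}[t]
\caption{APPG \cite{zhang2019} at node $i$, with stepsize $\gamma_i>0$}\label{alg}
\begin{itemize}[leftmargin=*]
\item \textbf{Start:} Take any $\vx_i\in\bR^m$ and set $\vy_i=\nabla f_i(\vx_i)$. Send $(\vx_i,\vy_i/o_i)$ to each out-neighbor.
\item \textbf{At each update}, with $\cB$ the set of buffered messages:
\begin{enumerate}[leftmargin=*]
\item Compute
\begin{align*}
\vx_i^+&=\frac1{|\cB|}\sum_{e\in\cB}\widetilde\vx_e,\\
\vy_i^+&=\sum_{e\in\cB}\widetilde\vy_e+\nabla f_i(\vx_i^+)-\nabla f_i(\vx_i).
\end{align*}
\item Replace $(\vx_i,\vy_i)$ by $(\vx_i^+,\vy_i^+)$ and discard $\cB$.
\item Send $(\vx_i-\gamma_i\vy_i,\ \vy_i/o_i)$ to each out-neighbor.
\end{enumerate}
\end{itemize}
\end{algorithm}

\subsection{The idea of the proof}

Take finitely many points with diameter $D$, and let $\vp$ be one at which $f$ is largest. By \eqref{smooth}, each of the points satisfies
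\[
\langle\nabla f(\vp),\vx-\vp\rangle\le n\beta D^2/2.
\]
This inequality is linear in $\vx$, so it passes to convex combinations. By \eqref{smooth} again, every convex combination has value at most $f(\vp)+n\beta D^2$. Thus we never need to know \emph{which} combination an asynchronous schedule produces.

Informally, a stepsize $\gamma$ sustains a disagreement of order $\gamma\|\nabla f\|$. Averaging then costs order $\gamma^2\|\nabla f\|^2$, while the gradient steps gain order $\gamma\|\nabla f\|^2$. Sections~\ref{sec_messages} and~\ref{sec_proof} make this comparison rigorous.

\section{Linear Convergence of APPG}\label{sec_main}

The schedule is arbitrary, subject to two bounds.

\begin{assum}[Update times]\label{as_updates}
Every node updates infinitely often, and the gaps between its consecutive updates lie in $[\tmin,\tmax]$, where $0<\tmin\le\tmax<\infty$.
\end{assum}

\begin{assum}[Delays]\label{as_delays}
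Every message arrives at most $\tau$ time units after it is sent.
\end{assum}

Let $t(1)<t(2)<\cdots$ be the times at which some node updates, and let $(\vx_i(k),\vy_i(k))$ be the state of node $i$ just before $t(k)$. Put $\gmax=\max_i\gamma_i$, $\gmin=\min_i\gamma_i$, and
\begin{equation}\label{constants}
\begin{gathered}
T=\tmax+\tau,\qquad b=nT/\tmin,\qquad q=\lceil T/\tmin\rceil,\\
\nu=n^{-2dq},\qquad N=n(d+2)q,\qquad \sigma=(\nu/n)^N,\\
\eta=\nu\max\{\gmin,\sigma\gmax\}.
\end{gathered}
\end{equation}
The rate in \cite{zhang2019} is expressed through $b$ and the constant
\begin{equation}\label{theta}
\begin{gathered}
\theta=\big(n(2b_0+1)\big)^{-db_0},\quad\text{where}\\
b_0=(n-1)\lfloor\tmax/\tmin\rfloor+1+n\lfloor\tau/\tmin\rfloor.
\end{gathered}
\end{equation}

\begin{theo}\label{thm}
Let Assumptions \ref{as_problem}--\ref{as_delays} hold. There is $\gamma_0>0$, depending only on $n,d,q,\alpha,\beta$, with the following property. If $\gmax\le\gamma_0$, then for each run of APPG there is a minimizer $\vx^\star$ of $f$ such that, for all $i$,
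\begin{equation}\label{conclusion}
\|\vx_i(k)-\vx^\star\|=\cO(\lambda_0^k),\qquad\|\vy_i(k)\|=\cO(\lambda_0^k),
\end{equation}
where
\begin{equation}\label{rate}
\lambda_0:=1-\frac{\alpha\eta}{2(d+2)b}\ \le\ 1-\frac{\gmin\alpha\theta n}{8b}.
\end{equation}
\end{theo}

Theorem~1 of \cite{zhang2019} asserts \eqref{conclusion} with any $\lambda<1$ in place of $\lambda_0$, provided that $\lambda$ exceeds both the right side of \eqref{rate} and a second threshold. It therefore follows from Theorem~\ref{thm}.\footnote{Lemma~2 of \cite{zhang2019} specifies $\theta$ only by giving \eqref{theta} as a lower bound, and its proof works with equality, so this is the value we use. That paper writes $b$ for both $b_0$ and $nT/\tmin$. Since $b_0\le nT/\tmin$, using the latter in \eqref{theta} gives a smaller $\theta$, which is covered as well.}

Note that $\gamma_0$ does not depend on the ratio $\gmax/\gmin$. Also, for fixed $\gmax$, the rate $\lambda_0$ stays away from $1$ as $\gmin\to0$.

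\section{The System of Pending Messages}\label{sec_messages}

We place the time origin so late that every node has already updated and all messages from the start step have been consumed. For $t\ge0$, let $\cM(t)$ be the finite set of messages \emph{pending} at time $t$, that is, sent at or before $t$ and consumed after $t$. It contains one self-message of each node.

A \emph{chain} of length $\ell\ge0$ is a sequence of messages $e_0,\dots,e_\ell$ in which $e_s$ is sent by the update that consumes $e_{s-1}$. It passes through $\ell$ distinct updates.

\begin{lemma}\label{lem_chain}
Let $t\ge0$ and $e\in\cM(t)$.
\begin{enumerate}[label=(\alph*)]
\item The message $e$ was sent after $t-T$ and is consumed by time $t+T$.
\item If $e'$ is sent at a time $t'\ge t+(d+1)T$, then some chain from $e$ to $e'$ has length at most $d+\lceil(t'-t)/\tmin\rceil$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
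(a) Let $e$ be consumed at time $t_e>t$. The receiver's previous update did not consume it, so $e$ arrived no earlier than $t_e-\tmax$. Its sending time therefore lies in $[t_e-T,t]$, which gives both claims.

(b) Let $i$ be the sender of $e'$. Start from the update that consumes $e$ and follow messages along a shortest path to $i$. By (a), after at most $d$ updates of other nodes we reach an update of $i$ no later than $t+(d+1)T$. Then follow the self-messages of $i$ up to the update that sends $e'$. Node $i$ updates at most $\lceil(t'-t)/\tmin\rceil$ times in $(t,t']$.
\end{IEEEproof}

\subsection{Construction of the weights}

For the analysis only, each message $e$ receives a weight $w_e>0$. The messages from the start step of node $i$ have weight $1/(no_i)$. An update of node $i$ with buffer $\cB$ has \emph{mass} $\mu=\sum_{e\in\cB}w_e$, and each message that it sends has weight $\mu/o_i$. Updates preserve the total weight, so
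\begin{equation}\label{total}
\sum_{e\in\cM(t)}w_e=1.
\end{equation}

\begin{lemma}\label{lem_mass}
Every update at a time $t'\ge(d+1)T$ has mass $\mu\in[\nu,1]$.
\end{lemma}
\begin{IEEEproof}
The upper bound follows from \eqref{total}. Let $t=t'-(d+1)T$, and let $e'$ be sent by the update. Unrolling the definition writes $\mu$ as a sum over the chains $e_0,\dots,e_\ell=e'$ with $e_0\in\cM(t)$, in which each chain contributes at least $w_{e_0}n^{-(\ell-1)}$. By Lemma~\ref{lem_chain}(b), every $e_0\in\cM(t)$ starts such a chain with $\ell-1\le d-1+(d+1)q\le2dq$. Summing over $e_0$ and using \eqref{total} gives $\mu\ge\nu$.
\end{IEEEproof}

\subsection{APPG as perturbed averaging}

If a message $e$ is sent by an update of node $i$ that has mass $\mu$ and produces the state $(\vx_i,\vy_i)$, put
\[
\vx_e=\vx_i,\qquad\vz_e=\vy_i/\mu,\qquad\eta_e=\gamma_i\mu.
\]
Then $\widetilde\vx_e=\vx_e-\eta_e\vz_e$ and $\widetilde\vy_e=w_e\vz_e$. Consider an update of node $i$ after time $0$, with buffer $\cB$ and mass $\mu$. By Algorithm~\ref{alg}, every message $e'$ that it sends satisfies
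\begin{equation}\label{recursion}
\begin{aligned}
\vx_{e'}&=\sum_{e\in\cB}\frac1{|\cB|}(\vx_e-\eta_e\vz_e),\\
\vz_{e'}&=\sum_{e\in\cB}\frac{w_e}{\mu}\vz_e+\vd_{e'}.
\end{aligned}
\end{equation}
Here $\vd_{e'}=(\nabla f_i(\vx_{e'})-\nabla f_i(\vx_{e^-}))/\mu$, where $e^-$ is the self-message in $\cB$.

The sum of $\widetilde\vy_e$ over the pending messages starts at $\sum_i\nabla f_i(\vx_i)$, and each update changes these two sums equally. Hence, with $e(i)$ the self-message of node $i$ in $\cM(t)$,
\begin{equation}\label{tracking}
\sum_{e\in\cM(t)}w_e\vz_e=\sum_{i=1}^n\nabla f_i(\vx_{e(i)}).
\end{equation}

We now cut time into windows of length $H=(d+2)T$. Fix an integer $j\ge1$ and write
\begin{gather*}
\cM=\cM(jH),\qquad\cM^+=\cM((j+1)H),\\
\cW=\cM\cup\{\text{messages sent in }(jH,(j+1)H]\}.
\end{gather*}
Then $\cM^+\subseteq\cW$. By Lemma~\ref{lem_chain}(a), all messages in $\cW$ are sent after time $(d+1)T$. So Lemma~\ref{lem_mass} gives, for each $e\in\cW$ with sender $i$,
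\begin{equation}\label{bounds}
w_e\ge\nu/n,\qquad\nu\gamma_i\le\eta_e\le\gmax.
\end{equation}

\begin{lemma}\label{lem_walk}
Let $e'\in\cW$. All chains $e_0,\dots,e_\ell=e'$ with $e_0\in\cM$ lie in $\cW$ and have $\ell\le N$. There are two probability distributions on these chains, with expectations $\bE$ and $\bE'$, such that
\begin{align}
\vx_{e'}&=\bE\Big[\vx_{e_0}-\sum_{s=0}^{\ell-1}\eta_{e_s}\vz_{e_s}\Big],\label{walkx}\\
\vz_{e'}&=\bE'\Big[\vz_{e_0}+\sum_{s=1}^{\ell}\vd_{e_s}\Big].\label{walkz}
\end{align}
If $e'\in\cM^+$, then $\ell\ge1$, and under either distribution $e_0$ equals any given member of $\cM$ with probability at least $\sigma$.
\end{lemma}
\begin{IEEEproof}
These chains pass only through updates in the window, and there are at most $n\lceil H/\tmin\rceil\le N$ such updates. Walk backward from $e'$ until $\cM$ is reached, each time moving to a random message in the buffer that produced the current one. Choose it with the probabilities $1/|\cB|$ for $\bE$ and $w_e/\mu$ for $\bE'$. Iterating \eqref{recursion} gives \eqref{walkx} and \eqref{walkz}.

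By \eqref{bounds} we have $|\cB|\nu/n\le\mu\le1$, so both $1/|\cB|$ and $w_e/\mu$ are at least $\nu/n$. Every chain thus has probability at least $(\nu/n)^N=\sigma$. If $e'\in\cM^+$, it was sent after $jH+(d+1)T$ by Lemma~\ref{lem_chain}(a). Hence $e'\notin\cM$, and by Lemma~\ref{lem_chain}(b) every member of $\cM$ starts a chain to $e'$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm} via the Worst Message}\label{sec_proof}

\subsection{Outline of the proof}

Let $\vp$ maximize $f$ over $\{\vx_e:e\in\cM\}$, and put
\[
F=f(\vp)-f^\star,\qquad\vg=\nabla f(\vp).
\]
With $\kappa=N\beta/\nu$, the disagreement at the start of the window is measured by
\begin{gather*}
D=\diam\{\vx_e:e\in\cM\},\quad G=\diam\{\vz_e:e\in\cM\},\\
E=D+\frac{\sigma}{4\kappa}G.
\end{gather*}
A superscript $+$ denotes the same quantities for $\cM^+$. Over the whole window we use
\[
\Delta=\diam\{\vx_e:e\in\cW\},\qquad S=\max_{e\in\cW}\|\vz_e-\vg\|.
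\]

The theorem rests on two lemmas, which are proved in the next two subsections. They hold in every window whenever $\gmax\le\gamma_*$. The positive constants $\gamma_*$ and $C$ depend only on $n,d,q,\beta$.

\begin{lemma}[Disagreement]\label{lem_disagreement}
We have
\begin{align}
\Delta+S&\le C(E+\gmax\|\vg\|),\label{inside}\\
E^+&\le(1-\sigma/3)E+C\gmax\|\vg\|.\label{contract}
\end{align}
\end{lemma}

\begin{lemma}[Descent]\label{lem_descent}
We have
\begin{equation}\label{descent}
F^+\le F-\eta\|\vg\|^2+C(E^2+\gmax^2\|\vg\|^2).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm}]
By \eqref{contract} and the convexity of the square,
\[
(E^+)^2\le(1-\sigma/3)E^2+(3C^2/\sigma)\gmax^2\|\vg\|^2.
\]
Define
\[
V=F+(6C/\sigma)E^2\ge0.
\]
Together with \eqref{descent}, and with $C'=C+18C^3/\sigma^2$, this gives
\[
V^+\le V-CE^2-(\eta-C'\gmax^2)\|\vg\|^2.
\]
Take $\gamma_0=\min\{\gamma_*,\nu\sigma/(2C'),\sigma/(6\alpha)\}$. Since $\nu\sigma\gmax\le\eta\le\gmax$, we have $C'\gmax^2\le\eta/2$ and $\alpha\eta\le\sigma/6$. The PL condition \eqref{pl} at $\vp$ now yields
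\begin{equation}\label{lyapunov}
V^+\le V-CE^2-\frac\eta2\|\vg\|^2\le(1-\alpha\eta)V.
\end{equation}

Restore the window index $j$ and let $\rho=\sqrt{1-\alpha\eta}$. By \eqref{lyapunov}, $V_j=\cO(\rho^{2j})$ and $\eta\|\vg_j\|^2\le2V_j$. So $E_j$ and $\|\vg_j\|$ are $\cO(\rho^j)$, and by \eqref{inside} so are $\Delta_j$ and $S_j$. Because $\|\vp_{j+1}-\vp_j\|\le\Delta_j$, the points $\vp_j$ converge to some $\vx^\star$, with $\|\vp_j-\vx^\star\|=\cO(\rho^j)$. As $F_j\to0$, this limit minimizes $f$.

Let $t(k)\in(jH,(j+1)H]$ with $j\ge1$. The last self-message $e$ that node $i$ sent before $t(k)$ lies in $\cW_j$. It satisfies $\vx_i(k)=\vx_e$ and, since masses are at most $1$, $\|\vy_i(k)\|\le\|\vz_e\|$. Therefore
\begin{align*}
\|\vx_i(k)-\vx^\star\|&\le\Delta_j+\|\vp_j-\vx^\star\|=\cO(\rho^j),\\
\|\vy_i(k)\|&\le S_j+\|\vg_j\|=\cO(\rho^j).
\end{align*}
By Assumption~\ref{as_updates}, $k\le nt(k)/\tmin+\cO(1)\le(d+2)bj+\cO(1)$. Bernoulli's inequality gives $\rho^{1/((d+2)b)}\le\lambda_0$, so $\rho^j=\cO(\lambda_0^k)$. This proves \eqref{conclusion}. The numerical inequality in \eqref{rate} is checked in Section~\ref{sec_rates}.
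\end{IEEEproof}

In the next two subsections, $A\lesssim B$ means $A\le cB$ for a constant $c$ that depends only on $n,d,q,\beta$.

\subsection{Proof of Lemma \ref{lem_disagreement}}

Two convex combinations of a set that both give weight at least $\sigma$ to the same point differ by at most $1-\sigma$ times the diameter of the set, because that common part cancels. By Lemma~\ref{lem_walk}, this applies to the vectors $\bE[\vx_{e_0}]$ of any two messages in $\cM^+$, and likewise to the vectors $\bE'[\vz_{e_0}]$.

By \eqref{bounds}, the sum in \eqref{walkx} has norm at most
\[
u:=N\gmax(\|\vg\|+S).
\]
Hence
\begin{equation}\label{xdiam}
\Delta\le D+2u,\qquad D^+\le(1-\sigma)D+2u.
\end{equation}
Each $\vd_{e_s}$ in \eqref{walkz} has norm at most $\beta\Delta/\nu$, so their sum has norm at most $\kappa\Delta$. By \eqref{total} and \eqref{tracking}, the convex hull of $\{\vz_e:e\in\cM\}$ contains a point within $n\beta D\le\kappa\Delta$ of $\vg=\sum_i\nabla f_i(\vp)$. Hence
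\begin{equation}\label{zdiam}
S\le G+2\kappa\Delta,\qquad G^+\le(1-\sigma)G+2\kappa\Delta.
\end{equation}

The left inequalities in \eqref{xdiam} and \eqref{zdiam} give
\[
S\le G+2\kappa D+4\kappa N\gmax(\|\vg\|+S).
\]
Choose $\gamma_*\le1/(8\kappa N)$, so that the coefficient of $S$ on the right is at most $1/2$. Then $S\lesssim E+\gmax\|\vg\|$. It follows that $u\lesssim\gmax(\|\vg\|+E)$, and then $\Delta\lesssim E+\gmax\|\vg\|$. This is \eqref{inside}.

The right inequalities give
\begin{align*}
E^+&\le(1-\sigma)E+2u+\frac\sigma2(D+2u)\\
&\le(1-\sigma/2)E+3u.
\end{align*}
Since $u\lesssim\gmax(\|\vg\|+E)$, we can decrease $\gamma_*$ so that the multiple of $E$ in the bound for $3u$ is at most $\sigma E/6$. This is \eqref{contract}.\hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem_descent}}

For $e\in\cM$ we have $f(\vx_e)\le f(\vp)$, so \eqref{smooth} gives
\[
\langle\vg,\vx_e-\vp\rangle\le n\beta\Delta^2/2.
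\]
For $e\in\cW$ we have $\langle\vg,\vz_e\rangle\ge\|\vg\|^2-\|\vg\|S$. Let $e'\in\cM^+$. Inserting both bounds in \eqref{walkx}, and using $1\le\ell\le N$ and \eqref{bounds}, we get
\[
\langle\vg,\vx_{e'}-\vp\rangle\le\frac{n\beta}2\Delta^2-\bE[\eta_{e_0}]\,\|\vg\|^2+N\gmax\|\vg\|S.
\]
By \eqref{bounds}, $\eta_{e_0}\ge\nu\gmin$ always. With probability at least $\sigma$, $e_0$ is the self-message of a node with stepsize $\gmax$, and then $\eta_{e_0}\ge\nu\gmax$. So $\bE[\eta_{e_0}]\ge\eta$. A second use of \eqref{smooth} yields
\[
f(\vx_{e'})\le f(\vp)-\eta\|\vg\|^2+n\beta\Delta^2+N\gmax\|\vg\|S.
\]
By \eqref{inside}, the last two terms are $\lesssim(E+\gmax\|\vg\|)^2\lesssim E^2+\gmax^2\|\vg\|^2$. Maximizing over $e'\in\cM^+$, and enlarging $C$ if necessary, gives \eqref{descent}.\hfill\IEEEQED

\subsection{Comparison of the rates}\label{sec_rates}

Since $\eta\ge\nu\gmin$, the inequality in \eqref{rate} follows once we show that $\nu/\theta\ge n(d+2)/4$. Let $r=\lfloor\tmax/\tmin\rfloor+\lfloor\tau/\tmin\rfloor\ge1$. Then $q\le r+2$ and $b_0\ge(n-1)r+1\ge n$.

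If $n\ge3$, then $b_0\ge2r+1\ge q$, so $\theta\le(2n^2)^{-db_0}\le2^{-dn}\nu$. Thus $\nu/\theta\ge2^{dn}\ge dn\ge n(d+2)/4$.

If $n=2$, then $d=1$ and $\theta\le10^{-(r+1)}$. Thus $\nu/\theta\ge10^{r+1}/4^{r+2}\ge100/64>3/2=n(d+2)/4$.\hfill\IEEEQED

\section{Conclusion}\label{sec_conclusion}

The linear convergence of APPG under the PL condition follows from the decay of one quantity: the worst optimality gap among the pending messages plus a multiple of their squared disagreement. The constants, like those of \cite{zhang2019}, describe a worst case and are very conservative. The proof of \eqref{conclusion} uses $\nu$ only as a lower bound on the masses, so any better bound for a particular network can replace it. The proof also covers the weighted buffer averages mentioned in \cite{zhang2019}: if their coefficients are at least $a>0$, replace $\nu/n$ by $\min\{a,\nu/n\}$ in the definition of $\sigma$.

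\end{document}
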